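# Strategyproof Learning with Arbitrary Advice

Claude

*Autonomous unpublished manuscript*

**Abstract.** When training labels come from agents who care about the learned model, strategyproofness costs accuracy. Balkanski and Zhu showed that advice about the best function removes almost all of this cost for a few one-dimensional classes, and that it fails for certain classes of three labelings. We characterize the classes for which advice can remove the cost, and we allow the advice to be as strong as a prediction of every label.

For the absolute loss, we prove a dichotomy over all classes of real-valued functions whose finite restrictions are closed. If the class is a product of one-dimensional classes, then $1+\gamma$ consistency and $1+4/\gamma$ robustness are achievable. Otherwise, there is a dataset on which every strategyproof mechanism with finite robustness is bounded away from optimal, even if it is told that dataset in advance. For these classes, advice about the best function gives no improvement over dictatorship.

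We then measure what predicted labels are worth. On shared inputs, the best consistency compatible with finite robustness is $3-\Theta(1/s)$ for binary classification, where $s$ is the star number of the irreducible restrictions of the class. It is $3-\Theta(1/d)$ for linear regression in $d$ dimensions. A mechanism that draws a dictator from a shortlist attains both rates with robustness $5$.

## 1 Introduction

A learner often receives its labels from the people whom its predictions will affect. A regional manager who reports demand, for example, also depends on the forecast fitted to the reports. A strategyproof mechanism removes any gain from misreporting, but it can only approximate the minimum risk [7, 15].

The learner usually has a forecast of its own as well. Balkanski and Zhu [2] introduced strategyproof learning with advice to make use of it. They seek a good approximation when the advice is right (consistency) and a bounded one when it is wrong (robustness). They obtain consistency arbitrarily close to $1$, with constant robustness, for constant functions, homogeneous linear functions of one variable, and pairs of labelings. They also prove impossibility results for particular classes of three labelings.

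Their work leaves two questions open. First, where is the boundary between these two behaviors? Second, their advice is a single function, although they note that a prediction of all the labels would be stronger. Does the boundary move under stronger advice? We answer both.

**The model.** Each of $n$ agents holds public inputs and private labels. The mechanism selects a function from a class $\mathcal F$ and aims to minimize the average absolute loss. Each agent cares only about the loss on their own data. *Function advice* predicts a risk minimizer. *Label advice* predicts the entire dataset, so it subsumes any other prediction that can be computed from the data.

**Our results.** Call $\mathcal F$ *decomposable* if, on every finite set of inputs, its prediction vectors form a Cartesian product of sets that each lie on a line. Histograms on a fixed partition are decomposable, as are all the classes for which [2] gives mechanisms. Our first result shows that decomposability is the boundary for every form of advice.

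**Theorem.** *Let $\mathcal F$ be a class whose finite restrictions are closed. If $\mathcal F$ is decomposable, function advice yields $1+\gamma$ consistency and $1+4/\gamma$ robustness for every $\gamma\in(0,2]$. Otherwise, finite robustness keeps the consistency bounded away from $1$, even with label advice. With function advice, it forces consistency at least $3-2/n$, and at least $2n-1$ for deterministic mechanisms.*

On shared inputs, the last two ratios are those of a random and a fixed dictator, neither of which uses advice. The theorem needs no convexity, smoothness or finiteness. It covers affine, monotone and Lipschitz regression, thresholds, halfspaces, and curved one-parameter classes such as $\{x\mapsto a^x:1\le a\le2\}$.

Although label advice does not move the boundary, it can help on the hard side of it. For classification, the gain is governed by the star number, which Hanneke and Yang [11] introduced to characterize active learning. We use a version $s$ that counts only stars on input sets where the class does not split as a product.

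**Theorem.** *With label advice and shared inputs, the best consistency compatible with finite robustness is $3-\Theta(1/s)$ for every binary class, and $3-\Theta(1/d)$ for linear functions on $\mathbb R^d$. These rates are achieved deterministically with robustness $2n-1$, and with randomization with robustness $5$.*

Thus label advice circumvents both classification impossibilities of [2]. On the other hand, $s=\infty$ for intervals and halfplanes. For them, knowing the whole dataset in advance does not improve on the ratio $3$.

| Class | Function advice (det. / rand.) | Label advice |
|---|---|---|
| Decomposable | arbitrarily close to $1$ | arbitrarily close to $1$ |
| Any other closed class | $2n-1$ / $3-\frac2n$ | bounded away from $1$ |
| Binary, $s\ge2$ | $2n-1$ / $3-\frac2n$ | between $3-\frac2s$ and $3-\frac2{2s+1}$ |
| Linear, $d\ge2$ | $2n-1$ / $3-\frac2n$ | between $3-\frac2d$ and $3-\frac1{512d}$ |

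*Table 1: Best consistency compatible with finite robustness on shared inputs. The last column is a worst case over $n$.*

The lower bounds face two obstacles. A mechanism with label advice can be tailored to any one instance, so we must determine what all mechanisms do on that instance. This includes mechanisms that deter lies by sometimes returning a function that everyone dislikes. Section 3.2 gives a characterization that rules out such penalties. We must also find a three-way conflict inside an arbitrary class, which may be curved or fractal. Appendix A does this geometrically.

As in [2, 14], the lower bounds use repeated inputs with conflicting labels. The number of copies tends to infinity, and we give no rate.

**Related work.** Dekel, Fischer and Procaccia [7] gave the $3$-approximation for one-dimensional classes. They conjectured that linear regression in higher dimensions forces dictatorship. We prove the corresponding approximation lower bound, but not the conjectured characterization. The guarantees of dictatorships, and the $3-2/n$ lower bound for one class of three labelings, are due to Meir et al. [14, 15]. For that class, [2] shows that beating $3-2/n$ requires $\Omega(n)$ robustness, under a granularity assumption. Chen et al. [6] and Huang et al. [12] study least squares with one point per agent and no advice.

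Mechanism design with predictions began with [1, 18]. Predictions of individual reports appear in facility location [3], and [5] studies predictions in general metric spaces through equilibria of non-truthful mechanisms.

Our characterization extends Hylland's cardinal version [8, 13] of Gibbard's random dictatorship theorem [9]. Barberà, Massó and Neme [4] identified the role of product structure for deterministic voting with additive preferences. Our proof uses three familiar ideas: induction by merging agents, comparison of two agents' envelope conditions as in bilateral trade [10], and the edge-scaling argument for Minkowski summands [17]. We claim no novelty for the polytope facts involved.

## 2 Preliminaries

Let $\mathcal F$ be a class of functions from $\mathcal X$ to $\mathcal Y\subseteq\mathbb R$. Agent $i\in[n]$ holds a finite multiset $S_i\subseteq\mathcal X\times\mathcal Y$, and $S=\uplus_iS_i$. The personal and global risks $R(f,S_i)$ and $R(f,S)$ are the averages of $|f(x)-y|$ over $S_i$ and $S$. For $\mathcal Y=\{0,1\}$ this is the $0$-$1$ loss. Inputs are *shared* if all agents hold the same multiset of inputs.

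For a set $X$ of $m$ inputs, let $\mathcal F|_X\subseteq\mathbb R^m$ be the set of prediction vectors. The class is *closed* if every $\mathcal F|_X$ is closed. We assume this throughout. It holds for binary and linear classes, and it ensures that $\mathrm{OPT}(S)=\min_fR(f,S)$ is attained.

A set $V\subseteq\mathbb R^m$ is *decomposable* if the coordinates can be partitioned into blocks so that $V$ is the product of its projections onto the blocks, each of which lies on a line. The class is decomposable if every $\mathcal F|_X$ is. A set is *irreducible* if it is not a product along any partition of the coordinates into two nonempty parts.

**Strategyproofness.** Mechanisms may be randomized, and risks are then taken in expectation. A mechanism is strategyproof if no agent can lower their personal risk by changing their labels, whatever the advice and the other reports.

**Strategic learning with advice.** Function advice $\tilde f$ is correct if it minimizes $R(\cdot,S)$. Label advice $\tilde S=(\tilde S_i)_i$ is correct if $\tilde S_i=S_i$ for all $i$. A mechanism is $\alpha$ consistent if its risk is at most $\alpha\,\mathrm{OPT}(S)$ under correct advice. It is $\beta$ robust if its risk is always at most $\beta\,\mathrm{OPT}(S)$.

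A mechanism without advice is *admissible* if it is strategyproof and has zero risk whenever $\mathrm{OPT}(S)=0$. Fixing the advice in a strategyproof mechanism with finite robustness gives an admissible mechanism.

## 3 Strategyproof regression with advice

We give the mechanism in Section 3.1, the characterization in Section 3.2, and the lower bounds in Section 3.3.

**Theorem 1.** *Let $\mathcal F$ be closed and $n\ge2$.*

*(a) If $\mathcal F$ is decomposable, then for every $\gamma\in(0,2]$ there is a deterministic strategyproof mechanism with function advice that is $1+\gamma$ consistent and $1+4/\gamma$ robust. The inputs need not be shared.*

*(b) If $\mathcal F$ is not decomposable, there are a shared-input dataset $S$ and a constant $c>1$ such that every admissible mechanism $\mathcal M$ has $R(\mathcal M(S),S)\ge c\,\mathrm{OPT}(S)>0$.*

*(c) If $\mathcal F$ is not decomposable, every strategyproof mechanism with function advice and finite robustness has consistency at least $3-2/n$, even on shared inputs. If it is deterministic, its consistency is at least $2n-1$.*

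### 3.1 The Blockwise Fit with Advice mechanism

We run a weighted version of the CFA mechanism of [2] on each block. CFA is a median with phantom votes [16] placed at the advice.

**Description of the mechanism.** Decompose the restriction of $\mathcal F$ to the inputs in $S$. Write a block with at least two prediction vectors as $\{a+\tau g:\tau\in A\}$, where $g\neq0$ and $A\subseteq\mathbb R$ is closed. Let $\tilde\tau$ be the parameter of the advice.

Each pair $(x,y)\in S_i$ in the block with $g_x\ne0$ contributes mass $|g_x|$ at $(y-a_x)/g_x$. Mass in a bounded gap of $A$ is split between the ends of the gap, preserving its mean. Mass beyond an end of $A$ is moved to that end. This gives a measure $\mu_i$ on $A$ whose total mass $W_i$ is public. For $\tau\in A$, the total loss of agent $i$ on the block is $\int|\tau-y|\,d\mu_i(y)$ plus a nonnegative constant.

> **Mechanism 1: Blockwise Fit with Advice.** On each block:
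> 1. For each agent with $W_i>0$, let $b_i$ be the smallest median of $\mu_i$.
> 2. Give $b_i$ weight $W_i$ and give $\tilde\tau$ weight $\frac{2-\gamma}{2+\gamma}\sum_iW_i$. Return the smallest weighted median.

**The analysis of the mechanism.**

*Proof of Theorem 1(a).* Losses add over blocks, and an optimal function is optimal on each block. So consider one block, and drop the nonnegative constants. A misreport can only move the output away from $b_i$, which minimizes the agent's convex loss. Hence the mechanism is strategyproof.

Fix a threshold $t$ that is neither $\tilde\tau$ nor an atom of any $\mu_i$. Call the side of $t$ opposite to $\tilde\tau$ the far side. Let $p$ be the weighted fraction of the $b_i$ on the far side, and let $r$ be the fraction of the mass of $\sum_i\mu_i$ there. Then $p/2\le r\le(1+p)/2$.

After normalization, the loss is the integral over $t$ of the mass that $t$ separates from the output. The optimum is the integral of $\min(r,1-r)$.

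If the output is on the far side, then $p\ge2/(2+\gamma)$, so the separated mass is $1-r\le(1+\gamma)r$. Otherwise $p\le2/(2+\gamma)$, so the separated mass is $r\le(1+4/\gamma)(1-r)$. This proves robustness. Under correct advice $r\le1/2$ for every $t$, so the second case loses nothing. This proves consistency. ∎

### 3.2 A characterization of linear rules

Let $P\subseteq\mathbb R^d$ be a polytope and let $U\subseteq\mathbb R^d$ be an open convex set containing $0$. For a vertex $v$, let $U_v$ be the set of $u\in U$ for which $v$ is the unique minimizer of $\langle u,\cdot\rangle$ on $P$. This set is nonempty, open and convex. We call $u\in U_v$ *generic* with *peak* $v$.

A *linear rule* maps each profile in $U^n$ to an outcome $(z,b)\in\mathbb R^d\times\mathbb R$. An agent of type $u$ has cost
$$c_u(z,b)=b+\langle u,z\rangle .$$
The term $b$ is a penalty borne by everyone, and $z$ need not lie in $P$. The rule is *unanimous* if it returns $(v,0)$ at $(u,\dots,u)$ whenever $u\in U_v$.

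**Theorem 2.** *Let $P$ have at least three vertices and be either a simplex or the convex hull of an irreducible subset of $\{0,1\}^d$. For every strategyproof and unanimous linear rule, there is a probability vector $\lambda$ such that the outcome at every generic profile with peaks $v_1,\dots,v_n$ is $(\sum_i\lambda_iv_i,0)$.*

The main step is the following lemma, which holds for every polytope.

**Lemma 3.** *At generic profiles, the outcome of a strategyproof and unanimous linear rule depends only on the peaks.*

*Proof.* We use induction on $n$. The case $n=1$ is unanimity. For $n\ge2$, fix generic types for all but two agents, and let $o(p,u)=(z(p,u),b(p,u))$ be the outcome when these two report $p$ and $u$. It suffices to show that $o$ is constant on each $U_v\times U_{v'}$.

Strategyproofness for the first agent and then for the second gives
$$c_u(o(u,u))\le c_u(o(p,u))\le c_u(o(p,p)).\tag{1}$$
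This holds whatever the others report, so merging the two agents gives a strategyproof and unanimous rule for $n-1$ agents. By induction, $o(u,u)$ equals a fixed outcome $o_v$ for all $u\in U_v$.

Let $C(p,u)=c_u(o(p,u))$. By (1),
$$C(p,u)=c_u(o_v)\qquad\text{for all }p,u\in U_v.\tag{2}$$
Also $C(p,u)=\min_{u'}c_u(o(p,u'))$. Hence $C(p,\cdot)$ is concave and locally Lipschitz, with supergradient $z(p,u)$ at $u$.

Take $p,p'\in U_v$ and any $u\in U$. Put $u_\tau=p+\tau(u-p)$ and
$$F(\tau)=C(p',u_\tau)-C(p,u_\tau),\qquad 0\le\tau\le1 .$$
The function $F$ is Lipschitz, and it vanishes near $0$ by (2). For almost every $\tau$,
$$F'(\tau)=\langle u-p,\;z(p',u_\tau)-z(p,u_\tau)\rangle,$$
and therefore
$$F(\tau)-\tau F'(\tau)=c_p(o(p',u_\tau))-c_p(o(p,u_\tau))\ge0 .$$
The inequality is strategyproofness for the first agent with type $p$. So $F(\tau)/\tau$ is nonincreasing, and $F(1)\le0$. Exchanging $p$ and $p'$ shows that $C(p,\cdot)$ is the same function $C_v$ for all $p\in U_v$.

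If $C_v$ is differentiable at $u$, its value and gradient there determine $o(p,u)$, which is then independent of $p\in U_v$. This holds for almost every $u$. By symmetry between the two agents, there is $p_0\in U_v$ such that $o(p_0,u)$ is independent of $u\in U_{v'}$. Then $C_v(u)=c_u(o(p_0,u))$ is affine on $U_{v'}$, and so it is differentiable everywhere on $U_{v'}$. Thus $o(p,u)=o(p_0,u)$ is constant on $U_v\times U_{v'}$. ∎

*Proof of Theorem 2.* Fix the peaks of all agents but $i$, and let $(z(v),b(v))$ be the outcome when $i$ has peak $v$.

Let $vv'$ be an edge of $P$. The types minimized exactly on this edge form a nonempty open subset of the hyperplane $(v'-v)^\perp$. They lie in the closures of both $U_v$ and $U_{v'}$, so by strategyproofness they are indifferent between the two outcomes. It follows that
$$b(v')=b(v),\qquad z(v')-z(v)=\lambda_{vv'}(v'-v)$$
for a scalar $\lambda_{vv'}$. Strategyproofness on $U_v$ gives $\lambda_{vv'}\ge0$. Since the graph of $P$ is connected, $b=0$ at all generic profiles.

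We claim that all edges have the same scalar. In a simplex, the increments of $z$ around each triangle sum to zero, which forces its three scalars to agree.

In the $0/1$ case, $z_k$ is constant along edges that leave coordinate $k$ fixed. The faces $\{v_k=0\}$ and $\{v_k=1\}$ have connected graphs, so $z_k(v)=a_k+\sigma_kv_k$ for some constants $a_k,\sigma_k$. Every edge that changes coordinate $k$ has scalar $\sigma_k$. Let $I=\{k:\sigma_k=\sigma_1\}$. No edge changes coordinates both inside and outside $I$.

Given vertices $v$ and $v'$, start at $v$ and follow edges that reduce the Hamming distance to $v'$ outside $I$. This distance is affine on $P$, so such an edge exists until the distance is zero. The walk ends at a vertex that agrees with $v$ on $I$ and with $v'$ elsewhere. The vertex set is therefore a product along $I$. By irreducibility $I$ contains every coordinate, which proves the claim.

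So any change of peak from $v_i$ to $v_i'$ moves $z$ by $\lambda_i(v_{-i})(v_i'-v_i)$. To see that $\lambda_i$ does not depend on the peak of agent $j\neq i$, take $v_j\ne v_j'$. Since $\dim P\ge2$, we can choose $v_i,v_i'$ whose difference is not parallel to $v_j'-v_j$. The mixed second difference of $z$ is parallel to both differences, so it is zero. Thus $z=z_0+\sum_i\lambda_iv_i$ with constants $\lambda_i\ge0$. Unanimity gives $\sum_i\lambda_i=1$ and $z_0=0$. ∎

The next lemma transfers Theorem 2 to learning mechanisms. We write $\operatorname{Lim}$ for the limit along a fixed nonprincipal ultrafilter on $\mathbb N$. It exists for every bounded sequence and is a subsequential limit.

**Lemma 4.** *Let $P$ and $U$ be as in Theorem 2. Let $K\subseteq\mathbb R^d\times\mathbb R$ be closed and convex. Assume that every $c_u$ with $u\in U$ has bounded sublevel sets on $K$, and that $(v,0)$ is its unique minimizer on $K$ when $u\in U_v$.*

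*For each $t\in\mathbb N$, let $X_t$ be a multiset of inputs, let $a_t>0$, and let $o_t:\mathcal F\to K$ depend only on the predictions on $X_t$. Assume that:*

1. *for each $u\in U$ there are labelings $S_t(u)$ of $X_t$ such that $a_tR(f,S_t(u))$ equals $c_u(o_t(f))$, up to a term independent of $f$ and an error tending to $0$ uniformly in $f$;*
2. *for each vertex $v$ there are $f_{t,v}\in\mathcal F$ with $o_t(f_{t,v})\to(v,0)$.*

*Then for every sequence of admissible mechanisms $\mathcal M_t$ there is a probability vector $\lambda$ such that, at every generic profile with peaks $v_1,\dots,v_n$,*
$$\operatorname{Lim}\;\mathbb E\,o_t\big(\mathcal M_t(S_t(u_1),\dots,S_t(u_n))\big)=\Big(\sum_i\lambda_iv_i,\,0\Big).$$

*Proof.* If all agents report the labels of $f_{t,v}$, admissibility makes the expected outcome tend to $(v,0)$. Replace these reports by $S_t(u_i)$, one agent at a time. By strategyproofness, the replacement for agent $i$ raises $c_{u_i}$ of the expected outcome by at most $o(1)$. Expected outcomes lie in $K$, so they remain bounded at each step.

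The limits therefore exist, and by assumption 1 they form a strategyproof linear rule. If every $u_i$ equals $u\in U_v$, the same replacements show that the limit has cost at most $c_u(v,0)$, so it equals $(v,0)$. The rule is unanimous, and Theorem 2 applies. ∎

### 3.3 Lower bounds for all other classes

In this subsection, norms and distances are $\ell_1$, and $\Delta=\operatorname{conv}\{e_0,e_1,e_2\}$ is the standard simplex in $\mathbb R^3$. The following lemma, proved in Appendix A, says that every class that is not decomposable can simulate a choice among three alternatives.

**Lemma 5.** *If $\mathcal F$ is closed and not decomposable, some restriction $V=\mathcal F|_X\subseteq\mathbb R^m$ has the following property. For every $\varepsilon>0$ there are distinct $v_0,v_1,v_2\in V$ with $D:=\|v_1-v_0\|\ge\|v_2-v_0\|$, a map $\zeta:V\to\mathbb R^3$ whose coordinates sum to $1$, and a function $\Phi:V\to\mathbb R$, such that:*

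1. *$\zeta(v_j)=e_j$ and $\Phi(v_j)\le\varepsilon$ for each $j$;*
2. *$\Phi(w)\ge\operatorname{dist}(\zeta(w),\Delta)+\frac1D\|w-\sum_j\zeta_j(w)v_j\|$ for all $w\in V$;*
3. *there are $M>0$ and a finite $L\subseteq\mathcal Y$ such that, for each $u\in(-1,1)^3$, the function $\Phi+\langle u,\zeta\rangle$ equals a constant plus $M\sum_k\int|w_k-y|\,d\mu_{k,u}(y)$, for some probability measures $\mu_{k,u}$ on $L$.*

Apply the lemma with $\varepsilon=1/t$. Let $X_t$ contain $N_t$ copies of each input in $X$, and obtain $S_t(u)$ by rounding each $\mu_{k,u}$ to a probability measure with masses in multiples of $1/N_t$. Rounding changes the function in item 3 by at most $Mm|L|\operatorname{diam}(L)/N_t$ everywhere. Choose $N_t$ divisible by $t!$ and large enough that this is at most $1/t$.

Lemma 4 now applies with
$$P=\Delta,\qquad U=(-1,1)^3,\qquad K=\{(z,b):b\ge\operatorname{dist}(z,\Delta)\},\qquad o_t=(\zeta,\Phi),\qquad a_t=Mm.$$
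Indeed, if $\theta\in\Delta$ is nearest to $z$, then $c_u(z,b)\ge(1-\|u\|_\infty)b+\langle u,\theta\rangle$ on $K$, which gives both assumptions on $K$. We suppress the dependence of $v_j$, $D$, $\zeta$ and $\Phi$ on $t$.

*Proof of Theorem 1(b).* Give $\lfloor n/2\rfloor$ agents the type $(0,-\frac18,\frac12)$ and the others the type $(0,\frac12,-\frac18)$. Let $S^t$ be the resulting dataset. The peaks are $e_1$ and $e_2$, while the average type $\bar u$ has $\bar u_0=0$ and $\bar u_1,\bar u_2\ge\frac1{12}$. By Lemma 4, every sequence of admissible mechanisms satisfies
$$\operatorname{Lim}\;a_t\big[R(\mathcal M_t(S^t),S^t)-R(v_0,S^t)\big]\ge\tfrac1{12}.$$

Hence there is a single $t$ for which this scaled difference is at least $\frac1{13}$ for all admissible mechanisms. Otherwise we could select a violating mechanism for every $t$. On $S=S^t$, every admissible mechanism has risk at least $\mathrm{OPT}(S)+1/(13a_t)$. Dictatorship is admissible on shared inputs, so $\mathrm{OPT}(S)>0$. ∎

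*Proof of Theorem 1(c).* Let $\mathcal M_t$ be the mechanism with its advice fixed to a function whose restriction is $v_0$. Take $\lambda$ from Lemma 4 and an agent $i$ with $\lambda_i\ge1/n$.

We first show that $i$ keeps this influence when the others report exactly $v_0$. Fix $q\in(0,\frac14]$. Give $i$ the type $(0,-q,\frac12)$ and the others the type $p=(0,\frac12,\frac12)$. The limit outcome has $c_p=\lambda_i/2$.

Now let the others switch, one at a time, to the labels $v_0$. The expected outcomes are bounded, as in Lemma 4. Let $(z,b)$ be the final limit outcome and put $\psi=b+z_2/2$. Strategyproofness for the others gives $\psi+z_1/2\ge\lambda_i/2$. Agent $i$ could obtain $v_0$ by also reporting it, so $\psi\le qz_1$.

Since $z_2\ge-b$ and $z_1\le1+b$, we have $b\le2\psi\le2q(1+b)$, and so $b\le1$. It follows that
$$\psi\le2q,\qquad b\le4q,\qquad z_1\ge\lambda_i-4q.\tag{3}$$

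Next we build the hard instance. Fix a rational $\kappa\in(0,1)$. The others have true labels $v_0$. Agent $i$ has a fraction $\frac{1+\kappa}2$ of labels from $v_1$ and the rest from $v_0$, which is possible for large $t$. Up to a common factor, the others have risk $\|w-v_0\|$ and agent $i$ has risk
$$\Lambda(w)=\tfrac{1-\kappa}2\|w-v_0\|+\tfrac{1+\kappa}2\|w-v_1\|\;\ge\;\Lambda(v_0)-\kappa\|w-v_0\|.\tag{4}$$

For $w\in V$, let $\theta\in\Delta$ be nearest to $\zeta(w)$, and put $w^\circ=v_0+\theta_1(v_1-v_0)$. Item 2 of Lemma 5 gives $\theta_1\ge\zeta_1-\Phi$ and
$$\|w-w^\circ\|\le D\Phi+D\theta_2\le D(2\Phi+\zeta_2).$$
The function $\Lambda$ is $1$-Lipschitz and $\Lambda(w^\circ)=\Lambda(v_0)-\kappa\theta_1D$. Therefore
$$\frac{\Lambda(v_0)-\Lambda(w)}D\ge\kappa(\zeta_1-\Phi)-(2\Phi+\zeta_2).$$

When $i$ reports $S_t(0,-q,\frac12)$, the limit expectation of the right side is at least $\kappa\lambda_i-12q$, by (3). So for some large $t$, agent $i$ can secure $\mathbb E\Lambda\le\Lambda(v_0)-\kappa\lambda'D$, where $\lambda'=1/n-13q/\kappa$. Truthful reporting does at least as well. By (4), the truthful output then has $\mathbb E\|w-v_0\|\ge\lambda'D$.

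By (4) again, the sum of all risks is at least $\Lambda(v_0)+(n-1-\kappa)\|w-v_0\|$. Thus the advice $v_0$ is correct. Since $\Lambda(v_0)=(1+\kappa)D/2$, the ratio is at least
$$1+\frac{2(n-1-\kappa)\lambda'}{1+\kappa}.\tag{5}$$
Letting $q\to0$ and then $\kappa\to0$ gives $3-2/n$.

Suppose now that the mechanism is deterministic, and choose $q$ so that $\lambda'>0$. Then agent $i$ can force some output $g\ne v_0$. Use the same hard instance with $g$ in place of $v_1$. Now $g$ uniquely minimizes $\Lambda$, so the truthful output must be $g$. Hence (5) holds with $\lambda'=1$, and letting $\kappa\to0$ gives $2n-1$. ∎

## 4 Strategyproof learning with label advice

Inputs are shared throughout this section. Let $\alpha^*(\mathcal F)$ be the infimum of the values $\alpha$ such that, for every $n$, some strategyproof mechanism with label advice is $\alpha$ consistent and has finite robustness.

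In a binary class, a *star* of size $s$ consists of inputs $x_1,\dots,x_s$ and functions $f_0,\dots,f_s$ such that $f_j(x_l)\ne f_0(x_l)$ exactly when $j=l$ [11]. Let $s(\mathcal F)$ be the supremum of the sizes of stars contained in finite sets $X$ for which $\mathcal F|_X$ is irreducible. Thresholds and classes of three labelings have $s=2$. Intervals have $s=\infty$, and so do halfplanes, as points in convex position show.

**Theorem 6.** *For a binary class with at least two functions and $s=s(\mathcal F)\le\infty$,*
$$3-\frac2s\le\alpha^*(\mathcal F)\le3-\frac2{2s+1}.$$
*For the class of homogeneous linear functions on $\mathbb R^d$ with $d\ge2$,*
$$3-\frac2d\le\alpha^*(\mathcal F)\le3-\frac1{512d}.$$
*Both upper bounds are achieved by deterministic mechanisms that are $2n-1$ robust. Randomized mechanisms that are $5$ robust achieve consistency $3-\frac2{8s+1}$ and $3-\frac1{512d}$, respectively.*

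### 4.1 The Shortlist with Advice mechanism

**Description of the mechanism.** Let $\mathrm{ERM}(S_i)$ be a minimizer of $R(\cdot,S_i)$, with ties broken in a fixed way. The advice is used only to decide who may become the dictator.

> **Mechanism 2: Shortlist with Advice (SLA).** Input: $k\in[n]$, dataset $S$, advice $\tilde S$.
> 1. Shortlist the $k$ agents with the smallest values of $R(\mathrm{ERM}(\tilde S_i),\tilde S)$.
> 2. Draw $i$ uniformly from the shortlist and return $\mathrm{ERM}(S_i)$.

For a binary class, we first factor its restriction to the inputs into irreducible sets and run SLA on each factor. Losses add over factors, so it suffices to analyze one.

**The analysis of the mechanism.** Let $f^*$ be optimal and let $h_i=\mathrm{ERM}(S_i)$. The first lemma is the standard analysis of dictatorships [15].

**Lemma 7.** *SLA is strategyproof and $1+2(n-1)/k$ robust.*

*Proof.* A report matters only when its agent is drawn, and a truthful agent then receives a best function. The average distance between $h_i$ and $f^*$ on the inputs is at most $R(h_i,S_i)+R(f^*,S_i)\le2R(f^*,S_i)$. Agent $i$ does not lose from $h_i$, so
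$$R(h_i,S)\le\mathrm{OPT}+\tfrac{2(n-1)}nR(f^*,S_i).$$
The mean of $R(f^*,S_i)$ over any $k$ agents is at most $n\,\mathrm{OPT}/k$. ∎

The proof applies to any fixed shortlist. The cases $k=n$ and $k=1$ thus show that Theorem 1(c) is tight on shared inputs.

**Lemma 8.** *Let $\rho=(n-k+1)/n$. For a binary class, SLA is $3-\frac{2\rho^2}{2s+\rho^2}$ consistent. For linear functions on $\mathbb R^d$ and $k\le\lceil n/2\rceil$, it is $3-\frac1{512d}$ consistent.*

*Proof.* By Lemma 7 we may assume $\mathrm{OPT}>0$. Consider pairs $(x,\tau)$, where $x$ is a copy of an input and $\tau\in\mathbb R$. Measure them by the product of the uniform and Lebesgue measures, and rescale so that $\mathrm{OPT}=1$.

Let $D_i$ be the set of pairs with $\tau$ between $f^*(x)$ and $h_i(x)$. Let $E_i$ be the set with $\tau$ between $f^*(x)$ and the label of agent $i$ at $x$. Then $R(f^*,S_j)=|E_j|$ and $R(h_i,S_j)=|D_i\triangle E_j|$. Put
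$$e=\frac1n\sum_j\mathbf 1_{E_j},\qquad t_i=\int_{D_i}e,\qquad \xi_i=R(h_i,S)-1=|D_i|-2t_i .$$
Since agent $i$ weakly prefers $h_i$ to $f^*$,
$$|D_i\cap E_i|\ge|D_i|/2\ge\xi_i/2.\tag{6}$$

Under correct advice, the ratio of SLA is $1+\xi$, where $\xi$ is the mean of the $k$ smallest $\xi_i$. By (6),
$$1=\frac1n\sum_i|E_i|\ge\frac1n\sum_i\frac{|D_i|}2\ge\frac\xi2+\frac1n\sum_it_i.\tag{7}$$
Let $J$ consist of the $n-k+1$ agents with the largest $\xi_i$. Each has $\xi_i\ge\xi$. It remains to bound the overlaps $t_i$ from below.

*Binary classes.* Order $J$ by increasing $t_i$, and consider the union of the first $r$ sets $D_i$. In a minimal subfamily with the same union, every member contains an input that no other member contains. The subfamily thus forms a star centered at $f^*$, and it has at most $s$ members.

The integral of $e$ over the union is therefore at most $s\,t_{(r)}$. By (6), it is at least $r\xi/(2n)$. Summing over $r$ gives $\frac1n\sum_it_i\ge\xi\rho^2/(4s)$. Now (7) yields $\xi\le2/(1+\rho^2/(2s))$, as claimed.

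*Linear functions.* By Auerbach's lemma, a finite-dimensional normed space has a basis of unit vectors whose dual functionals have norm $1$. Apply it to the prediction vectors, with the $L_1$ norm given by our measure. We obtain at most $d$ unit vectors $g_l$ such that $|g(x)|\le\|g\|\sum_l|g_l(x)|$ for every prediction vector $g$. Hence all sets $D_i$ with $|D_i|\le8$ lie in one set of measure at most $16d$.

The mean of $|D_i|$ is at most $2$, and $|J|\ge n/2$. So the set $J'=\{i\in J:|D_i|\le8\}$ has at least $n/4$ members. Let $e'=\frac1n\sum_{i\in J'}\mathbf 1_{D_i\cap E_i}$. By (6), $\int e'\ge\xi/8$. Cauchy–Schwarz gives
$$\frac1n\sum_it_i=\int e\cdot\frac1n\sum_i\mathbf 1_{D_i}\ge\int(e')^2\ge\frac{\xi^2}{1024d}.$$
If $\xi\ge1$, then (7) gives $\xi\le2-1/(512d)$. If $\xi<1$, this bound is immediate. ∎

Taking $k=1$ and $k=\lceil n/2\rceil$ in Lemmas 7 and 8 proves all the upper bounds in Theorem 6.

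### 4.2 Lower bound for classification

For irreducible binary classes, SLA is asymptotically optimal instance by instance. Write $tS$ for $S$ with every labeled point repeated $t$ times.

**Theorem 9.** *Let $\mathcal F$ be binary, and let $\mathcal F|_X$ be irreducible with at least three labelings. Let $S$ be a shared-input dataset on $X$ with $n\ge2$, in which every agent uses both labels at every input and has a unique best labeling $h_i$. Every strategyproof and $\beta$ robust mechanism $\mathcal M$ with label advice satisfies*
$$\liminf_{t\to\infty}R(\mathcal M(tS,tS),S)\ge\min\Big\{\sum_i\lambda_iR(h_i,S):\ \sum_i\lambda_i=1,\ 0\le\lambda_i\le\frac{\beta-1}{2(n-1)}\Big\}.$$
*For $\beta=1+2(n-1)/k$, the right side is the risk of SLA under correct advice.*

*Proof.* Let $\pi_l$ be the frequency of input $l$. An agent who assigns label $1$ to a fraction $r_l$ of its copies has risk $\langle u,w\rangle$ plus a constant, where $u_l=\pi_l(1-2r_l)$. So Lemma 4 applies with
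$$P=\operatorname{conv}\mathcal F|_X,\qquad U=\prod_l(-\pi_l,\pi_l),\qquad K=P\times\{0\},\qquad o_t(f)=(f|_X,0).$$
The labelings $S_t(u)$ are obtained by rounding, which is exact for the types in $S$.

Take $\mathcal M_t=\mathcal M(\cdot,tS)$ along a subsequence that attains the lower limit. That limit equals $\sum_i\lambda_iR(h_i,S)$ for some probability vector $\lambda$.

The same $\lambda$ governs every other generic profile. Take distinct labelings $v,v'$ at average distance $D$. Let the label fractions of agent $i$ approach $(v+v')/2$ while keeping peak $v'$, and let those of the others approach $v$. The global risks of $v$ and $v'$ approach $D/(2n)$ and $(2n-1)D/(2n)$. Robustness therefore gives $1+2(n-1)\lambda_i\le\beta$. ∎

*Proof of the binary lower bound in Theorem 6.* The bound is trivial for $s=1$. Otherwise, take an irreducible restriction that contains a star of finite size $s'\ge2$, and let $n=s'$. Give the inputs of the star equal frequencies, and give the remaining inputs, if any, a small total frequency.

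Let the label fractions of agent $j$ lie in $(0,1)$, be close to $(f_0+f_j)/2$, and have $f_j$ as the unique best labeling. As these perturbations vanish,
$$R(f_0,S)\to\frac1{2s'},\qquad R(f_j,S)\to\frac1{2s'}+\frac1{s'}\Big(1-\frac1{s'}\Big)\quad\text{for every }j\ge1 .$$
Theorem 9 gives consistency at least $3-2/s'$. Take the supremum over $s'$. ∎

### 4.3 Lower bound for linear functions

*Proof of the linear lower bound in Theorem 6.* Identify $x\mapsto\langle w,x\rangle$ with $w$, and fix a small rational $\eta\in(0,1)$. Use $N$ copies of each standard basis vector $e_l$ and $\eta N$ copies of $(1,\dots,1)$, where $N\to\infty$. All labels are $0$ or $1$.

An agent of type $u\in U=(-\eta,1)^d$ assigns label $1$ to a fraction $(1-u_l)/2$ of the copies of $e_l$, up to rounding, and to half the copies of $(1,\dots,1)$. Let $\zeta(w)$ be $w$ clipped to $[0,1]^d$, and let
$$\Phi(w)=\sum_l\operatorname{dist}(w_l,[0,1])+\eta\operatorname{dist}\Big(\sum_lw_l,[0,1]\Big).$$
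Up to a uniformly vanishing error, the agent's total loss divided by $N$ is
$$\Phi(w)+\langle u,\zeta(w)\rangle+\sum_l\frac{1-u_l}2+\frac\eta2 .$$

The pair $(\zeta,\Phi)$ lies in
$$K=\Big\{(z,b):z\in[0,1]^d,\ b\ge\eta\max\Big(0,\sum_lz_l-1\Big)\Big\}.$$
If all $u_l$ are positive, $c_u$ is uniquely minimized on $K$ at $(0,0)$. If $u_j$ is negative and is the unique smallest coordinate, then $c_u(z,b)\ge b+u_j\sum_lz_l\ge u_j$, with equality throughout only at $(e_j,0)$. So Lemma 4 applies to the simplex $P=\operatorname{conv}\{0,e_1,\dots,e_d\}$.

Let $n=d$ and $0<\delta<\eta$. Give agent $j$ the type with $u_j=-\delta$ and all other coordinates $1-\delta$, so that the peak is $e_j$. Fix the advice to be correct for these datasets.

By Lemma 4, the limit risk of the mechanism is a convex combination of the risks of $e_1,\dots,e_d$. As $\delta,\eta\to0$, each of these tends to $\frac12+\frac{d-1}d$ in the normalization above, while the risk of $0$ tends to $\frac12$. The ratio tends to $3-2/d$. ∎

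## A Missing proofs from Section 3

A function on $\mathbb R^m$ is *separable convex* if it is a sum of convex functions of single coordinates. A *box* is a product of compact intervals, possibly degenerate.

A *piece* of a closed set $V$ is a nonempty set obtained by intersecting $V$ with a box and then, finitely many times, passing to the minimizers of a separable convex function. A piece of a piece is a piece, since the $\ell_1$ distance to a box is separable convex.

We say that $V$ *has triangles* if for every $\varepsilon>0$ there are a piece $H$ lying in a plane, noncollinear points $v_0,v_1,v_2\in H$, and a separable convex $\Phi$ such that
$$\Phi(v_j)\le\varepsilon\ \text{ for each }j,\qquad \Phi(w)\ge\operatorname{dist}_1(\omega(w),\Delta)\ \text{ for all }w\in H.$$
Here $\omega(w)$ denotes the barycentric coordinates of $w$ with respect to $v_0,v_1,v_2$.

This property is preserved by affine bijections of single coordinates. It holds with $\Phi=0$ if the convex hull of some piece is a triangle.

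### A.1 The plane

**Lemma 10.** *A closed set $V\subseteq\mathbb R^2$ that is neither a product nor collinear has triangles.*

*Proof.* Distances in this proof are Euclidean.

We first find a noncollinear piece $G$ that misses a corner of its bounding box. Since $V$ is not a product, we may normalize so that $(0,1),(1,0)\in V$ and $(0,0)\notin V$. If $V\cap[0,1]^2$ is not collinear, take it as $G$.

Otherwise $(1,1)\notin V$ as well. Choose $z\in V$ off the line $w_1+w_2=1$, and let $B$ be the bounding box of $(0,1)$, $(1,0)$ and $z$. If $V$ misses a corner of $B$, take $G=V\cap B$. If not, neither $(0,0)$ nor $(1,1)$ is a corner of $B$. Up to exchanging coordinates, we then have $z_1>1$ and $z_2<0$. So $(z_1,1)\in V$, and $G=V\cap([0,z_1]\times[0,1])$ works.

Reflect so that the lower left corner is missing. Let $\Gamma$ be the set of coordinatewise minimal points of $\operatorname{conv}G$. It is the graph of a strictly decreasing convex function on a nondegenerate interval.

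We use the following penalty. For a finite union $A\subseteq\mathbb R$ of compact intervals, possibly single points, let $\chi_A(t)$ equal $0$ on $A$, $(t-a)(a'-t)$ on each bounded gap $(a,a')$, and $\operatorname{dist}(t,A)$ beyond the ends of $A$. Then $\chi_A(t)+t^2$ is convex. If all gaps have length at least $\delta$, then $\chi_A(t)\ge\min(1,\delta/2)\operatorname{dist}(t,A)$.

Call a circle *empty* if its open disc misses $G$.

**Case 1: some empty circle meets $G$ in a set $H$ of at least three points, other than the four corners of a box.**

Translate the center to the origin. For finite sets $A_1,A_2$, a nonempty set $H\cap(A_1\times A_2)$ is a piece. Indeed, it is the set of minimizers on $G$ of $|w|^2+\chi_{A_1}(w_1)+\chi_{A_2}(w_2)$.

Group the points of $H$ by $(|w_1|,|w_2|)$. Each group has at most four points, and points of different groups share no coordinate. Select three points as follows.

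- If some group has exactly three points, select them. Otherwise there are at least two groups.
- If some group has two or four points, select two of them, sharing a coordinate if the group has four. Add one point of another group.
- If all groups are singletons, select any three points.

In each case, the grid spanned by the selected points contains no other point of $H$. These three noncollinear points therefore form a piece.

**Case 2: Case 1 fails, and some empty circle meets $G$ in exactly two points $q,r$ that differ in both coordinates.**

Write this circle as the zero set of $\Psi_0(w)=|w-c|^2-\varrho^2$. The values of $\Psi_0$ at $(q_1,r_2)$ and $(r_1,q_2)$ sum to zero, so these two points are not both in $G$.

Let $\ell$ be an affine function that vanishes at $q$ and $r$ and is positive somewhere on $G$. Put
$$\tau=\inf\{\Psi_0(w)/\ell(w):w\in G,\ \ell(w)>0\},\qquad\Psi=\Psi_0-\tau\ell .$$
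Then $\Psi\ge0$ on $G$, and its zero set is an empty circle through $q$ and $r$. Since Case 1 fails and a corner is missing, this circle meets $G$ only at $q$ and $r$.

By the definition of $\tau$, there is a sequence of points $z\in G$ with $\ell(z)>0$ and $\Psi(z)=o(\ell(z))$. After passing to a subsequence and possibly exchanging $q$ and $r$, we have $z\to q$. With $h=|z-q|$, we get $\Psi(z)=o(h)$. So the line $qz$ approaches the tangent to the circle at $q$, and the triangle $T=qzr$ has its angle at $q$ bounded away from $0$ and $\pi$. Its barycentric coordinates are thus $O(1/h)$-Lipschitz.

Let $A_k$ consist of $r_k$ and the interval between $q_k$ and $z_k$. The function
$$\Theta(w)=\Psi(w)+\chi_{A_1}(w_1)+\chi_{A_2}(w_2)$$
is separable convex, and it is $o(h)$ at $q$, $z$ and $r$. We claim that, uniformly over $w\in G$,
$$\operatorname{dist}(w,T)\le O(\Theta(w))+o(h).\tag{8}$$

Let $w'$ be a nearest point of $A_1\times A_2$ to $w$, so that $|w-w'|=O(\Theta(w))$. There are three possibilities.

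- If $w'=r$, then (8) is immediate.
- If $w'$ shares exactly one coordinate with $r$, then $w'$ is bounded away from $q$ and $r$. Since $\Psi$ is bounded away from zero on $G$ outside any neighborhood of these two points, $\Theta(w)$ is at least a positive constant. This gives (8), as $G$ is bounded.
- Otherwise $w'$ lies in the box spanned by $q$ and $z$, so its orthogonal projection $w''$ onto the line $qz$ lies in $T$. We have $|\Psi(w')|=O(\Theta(w))$ and $|\Psi(w'')|=o(h)$. Near $q$, the derivative of $\Psi$ normal to this line is bounded away from zero. So $|w'-w''|\le O(\Theta(w))+o(h)$, which gives (8).

By (8), the function $\Phi=C\Theta/h+o(1)$, for a suitable constant $C$, shows that $V$ has triangles.

**The remaining cases.** If Cases 1 and 2 both fail, then for every center $c$ the points of $G$ nearest to $c$ are the corners of a possibly degenerate box. We claim that $\Gamma\subseteq G$.

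We use the standard argument behind Delaunay subdivisions. For $w$ in the interior of $\operatorname{conv}G$, the concave function
$$c\mapsto\min_{v\in G}\big(|v-c|^2-|w-c|^2\big)$$
tends to $-\infty$ as $|c|\to\infty$. At a maximizer $c$, the optimality condition says that $w$ lies in the convex hull of the points of $G$ nearest to $c$. So $w$ lies in a box with all corners in $G$, and some point of $G$ is coordinatewise at most $w$. By compactness, this last conclusion holds for all $w\in\operatorname{conv}G$. The claim follows.

Fix a point $g\in\Gamma$, other than an endpoint, at which $\Gamma$ is differentiable. The slope there is negative.

**Case 3: there are points $z\in G\setminus\Gamma$ tending to $g$.**

The piece $\{w\in G:w\le z\}$ contains $z$ and the two points where $\Gamma$ meets the horizontal and vertical lines through $z$. It lies between $z$ and the arc of $\Gamma$ joining those two points. As $z\to g$, all slopes on the arc tend to the slope at $g$. In barycentric coordinates, the piece is then within $o(1)$ of the triangle on these three points. A small constant $\Phi$ suffices.

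**Case 4: $G$ coincides with $\Gamma$ near $g$.**

A small box around $g$ cuts out an arc of $\Gamma$ as a piece. If the arc is not straight, let $\varphi$ be its piecewise linear interpolant at three noncollinear points, including its ends. The minimizers of $\varphi(w_1)-w_2$ on the arc have a triangle as their convex hull.

If the arc is straight, take a shorter segment $\sigma$ around $g$, with bounding box $I_1\times I_2$. Let $\Psi_0(w)=\operatorname{dist}(w,I_1\times I_2)^2$. Let $\ell$ be a nonzero affine function that vanishes on $\sigma$ and is nonnegative on $G$.

Points of $G$ with $\ell>0$ exist and are bounded away from $I_1\times I_2$. So $\Psi_0/\ell$ attains a positive minimum $\tau$ on them. The zero set $H$ of $\Psi_0-\tau\ell$ in $G$ consists of $\sigma$ and at least one point off its line.

Choose such a point $z$, with $z_1\in I_1$ or $z_2\in I_2$ if possible, and put $A_k=I_k\cup\{z_k\}$. The function $\Psi_0-\tau\ell+\chi_{A_1}(w_1)+\chi_{A_2}(w_2)$ is separable convex, so $H\cap(A_1\times A_2)$ is a piece.

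On each of the segments $I_1\times\{z_2\}$ and $\{z_1\}\times I_2$, the function $\Psi_0$ is constant and $\ell$ is strictly monotone. Each segment thus contains at most one point of $H$. By the choice of $z$, the piece is exactly $\sigma\cup\{z\}$, whose convex hull is a triangle. ∎

### A.2 Higher dimensions

**Lemma 11.** *If $\mathcal F$ is closed and not decomposable, then some restriction of $\mathcal F$ has triangles.*

*Proof.* Take a restriction $V\subseteq\mathbb R^m$ that is not decomposable, with $m$ minimal. Then $m\ge2$, and the case $m=2$ is Lemma 10. Assume $m\ge3$, and let $V_k$ be the projection of $V$ onto coordinate $k$.

No coordinate is an affine function of another on $V$. Otherwise we could delete it, decompose the rest, and add it back to the block of the other coordinate. Hence $|V_k|\ge2$ for all $k$, and the projections of $V$ onto $m-1$ coordinates have only singleton blocks. It follows that every axis-parallel line through a point of $\prod_kV_k$ meets $V$.

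Choose $p\in\prod_kV_k\setminus V$. Fix all coordinates after the third to those of $p$, which gives a closed set $W\subseteq V_1\times V_2\times V_3$. A *slice* of $W$ fixes one more coordinate $k$ to a value in $V_k$. Each slice projects onto both of the remaining sets $V_j$.

By Lemma 10, we may assume that each slice is either a full product or lies on a line parallel to neither axis. The three slices through $p$ are of the second kind. A full slice would meet one of them in two points on an axis-parallel line. So all slices are of the second kind.

Normalize so that $p=0$ and the three standard basis vectors lie in $W$. Then $W$ is the graph over $V_1\times V_2$ of a function that is affine in each variable separately. Thus, for some $\delta$,
$$w_3=1-w_1-w_2+\delta w_1w_2\qquad\text{on }W.$$
If $\delta=0$, the convex hull of $W\cap[0,1]^3$ is a triangle.

If $\delta\ne0$, the slice $w_3=0$ satisfies both $w_1+w_2=1$ and $w_1w_2=0$, so $V_1=V_2=\{0,1\}$. The slice $w_1=0$ then gives $V_3=\{0,1\}$. The minimizers of $w_1+w_2+w_3$ on $W$ are exactly the three basis vectors. ∎

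### A.3 Proof of Lemma 5

Take $V$ from Lemma 11, with $H$, $v_0,v_1,v_2$ and $\Phi$ as in the definition of having triangles, for the value $\varepsilon/3$. Relabel so that $D=\|v_1-v_0\|_1\ge\|v_2-v_0\|_1$.

Let $B$ be the box with which the construction of $H$ starts. Shrink it to the bounding box of $V\cap B$, so that its endpoints lie in $\mathcal Y$. Extend the barycentric coordinates $\omega$ to an affine map on $\mathbb R^m$ whose coordinates sum to $1$. Write $\bar w$ for $w$ clipped coordinatewise to $B$, and put
$$\zeta(w)=\omega(\bar w),\qquad g(w)=\operatorname{dist}_1(\zeta(w),\Delta)+\frac1D\Big\|w-\sum_j\zeta_j(w)v_j\Big\|_1 .$$
The function $g$ is Lipschitz, and $\Phi\ge g$ on $H$. We modify $\Phi$ in three steps.

First, we extend the inequality to $V\cap B$. Suppose that $H$ is the set of minimizers of a separable convex $\Theta$ on a compact set $H'$, with minimum $0$. For any $\varepsilon'>0$, compactness gives $\Phi+\varepsilon'+C\Theta\ge g$ on $H'$ for large $C$. Repeating this along the construction of $H$, we may assume that $\Phi\ge g$ on $V\cap B$ and $\Phi(v_j)\le2\varepsilon/3$.

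Second, replace each summand of $\Phi$ by its piecewise linear interpolant, with nodes at the endpoints of $B$ and the coordinates of the $v_j$. By convexity this can only increase $\Phi$ on $B$, and it leaves each $\Phi(v_j)$ unchanged. Let $L\subseteq\mathcal Y$ be the set of all nodes.

Third, replace $\Phi$ by
$$w\mapsto\Phi(\bar w)+\varepsilon/3+M\operatorname{dist}_1(w,B).$$
The set of $w\in V$ with $\Phi(\bar w)+\varepsilon/3\le g(w)$ is closed and disjoint from $B$, so it is at positive distance from $B$. Since $g$ is Lipschitz, the new function is at least $g$ on all of $V$ once $M$ is large. This gives items 1 and 2.

For $M$ large enough and every $u\in(-1,1)^3$, the function $\Phi+\langle u,\zeta\rangle$ is a sum of convex piecewise linear functions of single coordinates. Each has breakpoints in $L$ and outer slopes $-M$ and $M$. Such a function equals a constant plus $M\int|w_k-y|\,d\mu(y)$, where $\mu(\{y\})$ is the jump in slope at $y$ divided by $2M$. This gives item 3. ∎
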